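# Smooth Simultaneous Estimation: A Short Proof of the Buescher–Kumar Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buescher and Kumar proved that the errors of all hypotheses in a class can be estimated from one sample by a "smooth" estimator exactly when the class can be "empirically covered," and that their canonical estimator then succeeds. Their proof consists of three arguments: one, by contraposition, for necessity; one for the accuracy of the canonical estimator; and one for its smoothness.

We obtain all three from a single deterministic lemma, proved by comparing six numbers. Necessity turns out to be the sufficiency argument with the roles of the estimator and the true error exchanged. The proof is direct and self-contained, and it keeps the full generality of the theorem. It also gives an explicit smoothness radius, $1/m^2$ for $m$ samples, that is the same for every problem.

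# 1 Introduction

Suppose that an engineer has a record of daily weather and electricity demand, together with a large catalog of rules for forecasting the second from the first. Which rule should be used tomorrow? If the record reveals the expected error of every rule, the engineer can take the one that looks best. The difficulty is that one record must serve the whole catalog, and in a large catalog some poor rule may fit the record by accident.

This paper gives a short proof of a theorem of Buescher and Kumar ([1]) on when this difficulty can be overcome. We begin with the problem and the theorem, and then explain what is simplified.

## 1.1 Simultaneous Estimation

Call the rules *hypotheses*. A *simultaneous estimator* uses one labeled sample to approximate the errors of all hypotheses at once. The obvious candidate is the average loss on the sample, and Vapnik and Chervonenkis ([2], [3]) determined when it works.

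When the distribution is known to belong to a restricted family, other estimators can succeed where the average fails. Hopkins, Kane, Lovett, and Mahajan ([4]) relate such estimators to density estimation. Devale, Devulapalli, and Hanneke ([5]) give sufficient conditions for their existence for countable binary classes. Holzman, Moran, and Shlimovich ([6]) construct them on product spaces.

## 1.2 Smoothness and Empirical Covering

Buescher and Kumar call an estimator *smooth* if it can hardly distinguish hypotheses that nearly agree on the sample. They say that a problem can be *empirically covered* if such hypotheses probably have nearly the same true error. Their main result, [1, Theorem 5.1], is that a smooth simultaneous estimator exists exactly when the problem can be empirically covered. In that case one may use their *canonical estimator*, which selects finitely many representative hypotheses with part of the sample and tests them on the rest.

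Earlier accounts of their work are [7] and [8]. Data-dependent covers were subsequently used by Lugosi and Pintér ([9]) for learning and by Lugosi and Nobel ([10]) for model selection. We know of no later proof of the equivalence itself, so our comparison is with the proof in [1].

## 1.3 Contributions and Organization

Our contribution is the observation that both directions of the theorem are cases of one inequality, Lemma 3.1, applied at one fixed sample size. In [1], necessity is proved by negating a uniform double limit, extracting a family of unfavorable distributions and sample-dependent pairs of hypotheses, and showing that any smooth estimator fails on them. All of this is replaced by one substitution in Lemma 3.1. A second substitution gives the accuracy and the smoothness of the canonical estimator together. The auxiliary result on double limits, [1, Lemma A.1], is no longer needed.

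The saving is in the structure of the argument, and the tools are old ones. The definitions, the cover, and the canonical estimator are those of [1]. Lemma 3.1 is a variant of the classical $\epsilon/3$ argument that uniform limits preserve continuity. In the sufficiency direction it joins two triangle inequalities used separately in [1], and it uses the nonnegativity of distances that underlies [1, Lemma A.1]. Our only concentration bound is a weak form of Hoeffding's inequality ([11]), whose standard proof we include.

Section 2 sets out the model. Section 3 defines smoothness and proves Lemma 3.1. Section 4 describes the canonical estimator and states the theorem, and Section 5 concludes. The remaining proofs are in the Appendix.

# 2 Simultaneous Estimation of Errors

We use the framework of [1], with the limits written out in terms of accuracy and confidence.

## 2.1 The Model

Let $\mathcal P$ be a family of probability measures on $X\times Y$, let $\mathcal H$ be a nonempty set of hypotheses $h:X\to Z$, and let $L:Z\times Y\to\mathbb R$ be a loss criterion.

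**Assumption 2.1.** *There is $\lambda\in(0,\infty)$ such that $0\le L(h(x),y)\le\lambda$ for all $h\in\mathcal H$, $x\in X$, and $y\in Y$.*

The observations $(x_1,y_1),(x_2,y_2),\ldots$ are independent, with a common unknown law $P\in\mathcal P$. The *error* of $h$ is
$$e_P(h):=E_P\,L(h(x),y).$$
An *estimator* is a sequence $f=(f_m)$, where $f_m$ is a real function on $\mathcal H$ determined by the first $m$ observations. For a real function $v$ on $\mathcal H$, write $\|v\|:=\sup_{h\in\mathcal H}|v(h)|$.

We say that a statement holds *with confidence* $1-\delta$ if it has probability at least $1-\delta$ under every $P\in\mathcal P$.

**Definition 2.1.** *An estimator $f$* simultaneously estimates *$(\mathcal P,\mathcal H)$ if, for all $\epsilon,\delta>0$ and each sufficiently large $m$, we have $\|f_m-e_P\|\le\epsilon$ with confidence $1-\delta$.*

## 2.2 Conventions

Sample sizes, radii, and the thresholds implicit in "sufficiently large" never depend on $P$.

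Measurability is set aside in [1], and we adopt the same convention. A reader who wishes to track it may read "with probability at least $1-\delta$" as "on a measurable set of probability at least $1-\delta$." The only further requirement is that the representatives in Procedure 4.1 be chosen measurably, so that we may condition on them in the proof of Lemma 4.1.

# 3 Smooth Estimators

To say when two hypotheses nearly agree on the sample, fix a pseudometric $d$ on $Z$ and put
$$D_m(h,h'):=\sum_{i=1}^m d(h(x_i),h'(x_i)).$$
The empirical distance of [1] is $D_m/m$. We keep the sum because $D_k\le D_m$ whenever $k\le m$.

For $v:\mathcal H\to\mathbb R$ and $\tau>0$, define the *oscillation*
$$\operatorname{osc}_{m,\tau}(v):=\sup\{\,|v(h)-v(h')| : h,h'\in\mathcal H,\ D_m(h,h')<\tau\,\}.$$
In this notation, [1, Definition 4.3] takes the following form.

**Definition 3.1.** *An estimator $f$ is* smooth *if there are radii $\sigma(\theta,m)>0$ such that, for all $\theta,\delta>0$ and each sufficiently large $m$,*
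$$\operatorname{osc}_{m,\,m\sigma(\theta,m)}(f_m)\le\theta\quad\text{with confidence }1-\delta.$$

Suppose now that a reference function $v$ has small oscillation. Move each hypothesis to a nearby representative, and evaluate there some function $u$ that is close to $v$ on the representatives. The result is close to $v$ everywhere, and it inherits the small oscillation. No probability is involved.

**Lemma 3.1.** *Fix the points $x_1,x_2,\ldots$, an integer $k\ge1$, and $r,\epsilon>0$. Suppose that $u,v:\mathcal H\to\mathbb R$ and $a:\mathcal H\to\mathcal H$ satisfy*

*(a) $D_k(h,a(h))<r$ for every $h\in\mathcal H$;*

*(b) $|u-v|\le\epsilon$ on $a(\mathcal H)$;*

*(c) $\operatorname{osc}_{k,r}(v)\le\epsilon$.*

*Then, for all $m\ge k$ and $0<\tau\le r$,*
$$\|u\circ a-v\|\le2\epsilon\qquad\text{and}\qquad\operatorname{osc}_{m,\tau}(u\circ a)\le5\epsilon.$$

**Proof:** Let $D_m(h,h')<\tau$, so that $D_k(h,h')<r$. Consecutive entries of the list
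$$u(a(h)),\quad v(a(h)),\quad v(h),\quad v(h'),\quad v(a(h')),\quad u(a(h'))$$
differ by at most $\epsilon$: the two outer steps by (b), and the three inner steps by (a) and (c). The first and third entries give the first bound, since we may take $h'=h$. The first and last entries give the second. □

# 4 Smooth Simultaneous Estimation

We now recall the criterion and the estimator of Buescher and Kumar, and then connect them through Lemma 3.1.

## 4.1 Empirical Coverings

The criterion, [1, Definition 5.2], asks that $\operatorname{osc}_{m,\tau}(e_P)$ tend to zero in probability, uniformly over $\mathcal P$, as $m\to\infty$ and $\tau\to0$.

**Definition 4.1.** *$(\mathcal P,\mathcal H)$ can be* empirically covered *if, for all $\epsilon,\delta>0$, there are $k\ge1$ and $r>0$ such that, for each $m\ge k$ and $0<\tau\le r$,*
$$\operatorname{osc}_{m,\tau}(e_P)\le\epsilon\quad\text{with confidence }1-\delta.$$

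To make use of this property we need finitely many representatives, which the second assumption of [1] provides.

**Assumption 4.1.** *For each $\eta>0$ there is a set $Z(\eta)\subseteq Z$ of $K(\eta)<\infty$ points such that every point of $Z$ is at $d$-distance less than $\eta$ from one of them.*

**Procedure 4.1.** *Choosing representatives.*

*Given $x_1,\ldots,x_n$ and $\tau>0$, put $\eta=\tau/(2n)$. To each $w\in Z(\eta)^n$ associate the cell*
$$\{h\in\mathcal H : d(h(x_i),w_i)<\eta\text{ for all }i\le n\}.$$
*Form a set $\mathcal A$ by choosing one hypothesis from each nonempty cell.*

There are $K(\eta)^n$ cells, and every hypothesis lies in at least one. Two members of the same cell satisfy $D_n<2n\eta=\tau$ by the triangle inequality. Hence $|\mathcal A|\le K(\tau/(2n))^n$, and every hypothesis is at $D_n$-distance less than $\tau$ from some member of $\mathcal A$.

## 4.2 The Canonical Estimator

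The following is [1, Procedure 5.2] in our notation.

**Procedure 4.2.** *The canonical estimator.*

*Fix positive sequences $\tau_n,\mu_n,\nu_n\searrow0$, and put $H(n)=K(\tau_n/(2n))^n$. Given $m$ observations, proceed as follows.*

1. *Choose $n=n(m)$ so that $n(m)\to\infty$ and, for large $m$,*
$$\ell:=m-n\ \ge\ \frac{\lambda^2}{2\mu_n^2}\ln\frac{2H(n)}{\nu_n}.\tag{1}$$

2. *Apply Procedure 4.1 to $x_1,\ldots,x_n$ with $\tau=\tau_n$, obtaining a set $\mathcal A$ of at most $H(n)$ hypotheses. Choose any $a:\mathcal H\to\mathcal A$ with $D_n(h,a(h))<\tau_n$ for all $h$.*

3. *Output $f_{\mathrm{ce},m}:=\hat e\circ a$, where*
$$\hat e(h):=\frac1\ell\sum_{i=n+1}^m L(h(x_i),y_i).$$

The default choice in [1] is the largest $n$ satisfying (1). It tends to infinity, because each fixed $n$ satisfies (1) once $m$ is large. For the finitely many $m$ that are too small to split, the output is arbitrary.

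Condition (1) leaves enough observations to test all the representatives.

**Lemma 4.1.** *In Procedure 4.2, if (1) holds, then $|\hat e-e_P|\le2\mu_n$ on $\mathcal A$ with confidence $1-\nu_n$.*

**Proof:** This is given in the Appendix.

## 4.3 The Characterization

We can now state [1, Theorem 5.1], with an explicit radius added.

**Theorem 4.1 (Buescher and Kumar).** *Let Assumptions 2.1 and 4.1 hold. Then these statements are equivalent.*

*(i) Some smooth estimator simultaneously estimates $(\mathcal P,\mathcal H)$.*

*(ii) $(\mathcal P,\mathcal H)$ can be empirically covered.*

*(iii) Every canonical estimator is smooth and simultaneously estimates $(\mathcal P,\mathcal H)$.*

*When they hold, every canonical estimator is smooth with $\sigma(\theta,m)=1/m^2$.*

**Proof:** This is given in the Appendix.

The proof consists of the following two substitutions in Lemma 3.1.

| Implication | Reference $v$ | $u$ | $a$ | Result $u\circ a$ |
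|---|---|---|---|---|
| (i) ⇒ (ii) | the given estimate $f_k$ | $e_P$ | the identity | $e_P$ |
| (ii) ⇒ (iii) | the true error $e_P$ | $\hat e$ | the map in Step 2 | $f_{\mathrm{ce},m}$ |

One might hope to simplify further by replacing the exponential bound behind Lemma 4.1 with Chebyshev's inequality. The next example, which the proof does not use, shows that statement (iii) itself implies a tail bound of exponential type. The hypothesis class is that of [1, Example 5.2].

**Example 4.1.** Statement (iii) forces fast decay of binomial tails.

Let $x$ be an infinite sequence of independent fair bits, and let $\mathcal H=\{h_1,h_2,\ldots\}$, where $h_j(x)$ is the $j$th bit. Take $Y=\{0\}$, $Z=\{0,1\}$, $L(z,y)=z$, and $d(z,z')=|z-z'|$. Then $\lambda=1$ and $H(n)=2^n$. Every error equals $1/2$, so (ii) holds.

Let $\ell_n$ be positive integers such that $\ell_n/n$ increases to infinity, however slowly. With $\tau_n=1/n$, $\mu_n=\sqrt{n/\ell_n}$, and $\nu_n=2^{1-n}$, the right side of (1) is $\ell_n\ln2$. We may therefore split $m=n+\ell_n$ observations into groups of sizes $n$ and $\ell_n$.

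Almost surely, the hypotheses realize all $2^n$ patterns on the first group. Represent each pattern by the first hypothesis that realizes it. Given the first group, the values of $\hat e$ on $\mathcal A$ are $2^n$ independent averages of $\ell_n$ fair bits.

Fix $\epsilon>0$, and let $p_n$ be the probability that one such average differs from $1/2$ by more than $\epsilon$. Then
$$\Pr\big[\|f_{\mathrm{ce},m}-e_P\|\le\epsilon\big]=(1-p_n)^{2^n}\le\exp(-2^np_n).$$
Thus (iii) implies $p_n=o(2^{-n})$, whereas Chebyshev's inequality gives only $p_n=O(1/\ell_n)$. □

# 5 Concluding Remarks

The finite cover is part of the definition of the canonical estimator, and Example 4.1 shows that strong concentration is part of what the theorem asserts. Apart from these two ingredients, the Buescher–Kumar theorem is Lemma 3.1 used twice. A smooth and accurate estimator passes its small oscillation to the true error, and the true error passes it on to the canonical estimator.

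# Appendix

**Proof of Lemma 4.1** Fix $P$ and condition on the first $n$ observations, which determine $\mathcal A$. For $h\in\mathcal A$, the variables
$$\xi_i=\frac{L(h(x_i),y_i)-e_P(h)}{\lambda},\qquad n<i\le m,$$
are independent, have mean zero, and lie in $[-1,1]$. Put $t=2\mu_n/\lambda$. By convexity, $\exp(\pm t\xi_i)\le\cosh t\pm\xi_i\sinh t$, so $E\exp(\pm t\xi_i)\le\cosh t\le\exp(t^2/2)$. Markov's inequality applied to $\exp(\pm t\sum_i\xi_i)$, followed by (1), gives
$$\Pr\big[|\hat e(h)-e_P(h)|>2\mu_n\big]=\Pr\Big[\Big|\sum_i\xi_i\Big|>\ell t\Big]\le2\exp(-\ell t^2/2)\le\frac{\nu_n}{H(n)}.$$
Sum over the at most $H(n)$ members of $\mathcal A$, and average over the first $n$ observations. □

**Proof of Theorem 4.1** Let $\epsilon,\delta>0$ be arbitrary.

**(iii) ⇒ (i):** Procedure 4.2 supplies a canonical estimator, and (iii) says that it qualifies.

**(i) ⇒ (ii):** Let $f$ be a smooth simultaneous estimator. Take $k$ large and put $r=k\sigma(\epsilon,k)$, so that
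$$\|f_k-e_P\|\le\epsilon\qquad\text{and}\qquad\operatorname{osc}_{k,r}(f_k)\le\epsilon$$
hold together with confidence $1-2\delta$. On this event, Lemma 3.1 with $(u,v,a)=(e_P,f_k,\mathrm{id})$ gives $\operatorname{osc}_{m,\tau}(e_P)\le5\epsilon$ for all $m\ge k$ and $0<\tau\le r$. This proves (ii).

**(ii) ⇒ (iii):** Fix any canonical estimator. Choose $k$ and $r$ so that $\operatorname{osc}_{k,r}(e_P)\le\epsilon$ with confidence $1-\delta$. For all large $m$,
$$n\ge k,\qquad\max(\tau_n,1/m)\le r,\qquad2\mu_n\le\epsilon,\qquad\nu_n\le\delta.$$
Then $D_k(h,a(h))\le D_n(h,a(h))<r$ for every $h$, and Lemma 4.1 gives $|\hat e-e_P|\le\epsilon$ on $a(\mathcal H)$ with confidence $1-\delta$. Hence, with confidence $1-2\delta$, Lemma 3.1 applies to $u=\hat e$ and $v=e_P$ and gives
$$\|f_{\mathrm{ce},m}-e_P\|\le2\epsilon\qquad\text{and}\qquad\operatorname{osc}_{m,1/m}(f_{\mathrm{ce},m})\le5\epsilon.$$
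The first bound shows that $f_{\mathrm{ce}}$ simultaneously estimates $(\mathcal P,\mathcal H)$. The second shows that it is smooth with $\sigma(\theta,m)=1/m^2$. □
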